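# On the saturation of the information in the correlation function hierarchy of lognormal fields with power-law correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Fisher information in the entire correlation function hierarchy of a lognormal field depends on resolution, when the correlations follow a power law of slope $\gamma$ in $D$ dimensions. For a multiplicative cascade observed at all levels, we obtain the information at each order exactly. The total information on the variance of the multipliers stays bounded at infinite resolution if and only if $\gamma>D/4$. Otherwise it is asymptotically less than six times that of the two-point function. For homogeneous fields with $D\le3$, sampled with spacing $R$ in a fixed box, we bound all orders at once. We assume a lower bound on the spectrum of the logarithm and a smooth dependence of its correlation function on the parameter. In an explicit isotropic model, the field holds information of order $R^{-D}$ on $\gamma$. The information in its hierarchy grows like $R^{4\gamma-D+o(1)}$ for $\gamma<D/4$, is unbounded for $\gamma=D/4$, stays between two positive constants for $D/4<\gamma<D$, and tends to zero for $\gamma>D$.

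## 1. Introduction

Much of the statistical power expected from large surveys comes from small scales, where the modes are many. The power spectrum does not deliver all of it. Its information on the amplitude of the fluctuations reaches a plateau on translinear scales (Rimes & Hamilton 2005), which Carron, Wolk & Szapudi (2015) explained with an approximate covariance matrix. One may hope that the missing information has moved to correlations of higher order.

The lognormal field (Coles & Jones 1991) is the natural model in which to test this hope. Carron (2011, hereafter C11) showed that the moments of one lognormal variable capture a fraction of the information on its variance that decays like $\sigma_\delta^{-8}$, up to a logarithm. For correlated fields, C11 evaluates the first two orders in simplified situations. Carron & Neyrinck (2012) built other fields on finite grids with the same hierarchy. Carron & Szapudi (2015) wrote the information in a larger hierarchy, which includes negative powers, as an integral over a torus with one dimension per pixel. None of these works determines what happens as the resolution increases.

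We ask here whether the full hierarchy keeps gaining information on ever smaller scales. Two effects compete. At resolution $R$ there are $R^{-D}$ cells, but their variance grows like $R^{-\gamma}$. If the cells were independent, the law of C11 would leave an amount of order $R^{4\gamma-D}$. They are instead strongly correlated, and most of the variance of a cell is shared with its neighbours. Dividing by a neighbour removes this shared part, and a polynomial of high degree might imitate the division. We show that it cannot do so well enough to change the exponent.

We use the measure of information of C11,
$$
f=\sup_S\frac{(\partial_\alpha\langle S\rangle)^2}{\langle S^2\rangle}. \tag{1}
$$
Here $\alpha$ is the parameter and $S$ runs over polynomials in the data, with coefficients held fixed. We write $f_N$ when the degree is at most $N$. Equivalently, $f$ is the squared norm of the projection of the score function on the polynomials. It is at most the total Fisher information $F$, and every locally unbiased polynomial estimator has variance at least $1/f$.

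The exponent is known for particular estimators. In one dimension, $1-4\gamma$ governs the variance of quadratic estimators for multifractal measures (Ossiander & Waymire 2000; Ludeña & Soulier 2014). What is new here is the control of all polynomials of all degrees.

The paper has two parts. The first solves a cascade of nested cells at all orders. The second establishes the same threshold for homogeneous fields, where no orthogonal polynomials are available. The longer derivations are in the appendix.

## 2. Nested cells

### 2.1 One lognormal variable

Let $X$ be lognormal with unit mean, moments $m_n$, and $q=1/m_2\in(0,1)$. We write $(t;q)_n=\prod_{k=0}^{n-1}(1-tq^k)$ and $(q)_n=(q;q)_n$, with $1/(q)_n=0$ for $n<0$. Since $m_{i+j}=m_im_jq^{-ij}$, any polynomial $\varphi$ obeys
$$
\langle X^n\varphi(X)\rangle=m_n\langle\varphi(q^{-n}X)\rangle. \tag{2}
$$
We take two results from C11. First, the orthonormal polynomials $P_k$ of $X$ satisfy
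$$
\langle P_k(tX)\rangle=(-1)^k\frac{q^{k/2}(t;q)_k}{\sqrt{(q)_k}}. \tag{3}
$$
Second, let $s$ be the score function and $s_n=\langle sP_n\rangle$. In the case $a=\mu$ the parameter changes only the mean, with $\partial_\alpha\ln m_1=1$. In the case $a=\sigma$ it changes only $q$, with $\partial_\alpha\ln q=-2$. With $h_n=q^n(q)_{n-1}^2$ and $n\ge1$,
$$
(s_n^\mu)^2=\frac{h_n}{(q)_n},\qquad (s_n^\sigma)^2=\frac{4h_n}{(q)_n}\left(\sum_{k=1}^{n-1}\frac{q^k}{1-q^k}\right)^2. \tag{4}
$$

### 2.2 Information coefficients of the cascade

The top cell $o$, at level 1, has density $X_o$. Each cell splits into $b\ge1$ subcells, down to level $J$. The density of a subcell $u$ is that of its parent times $X_u$. The $X_u$ are independent copies of $X$, and the parameter acts on all of them alike. The data are the densities of all cells at all levels.

Two cells whose smallest common cell is at level $j$ have $1+\xi=q^{-j}$. A slope $\gamma$ in $D$ dimensions thus corresponds to $b=2^D$ and $q=2^{-\gamma}$.

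**Theorem 1.** *The independent information content of the correlations of order $N$ is*
$$
f_N-f_{N-1}=\sum_{j=1}^{J}b^{j-1}\sum_{n=1}^N(s_n^a)^2\,[T^{j-1}]_{nN},\qquad T_{nN}=\frac{h_N}{h_n}\frac{q^{n^2}}{(q)_{N-n}}. \tag{5}
$$

*Proof.* A monomial in the densities is a product $\prod_uX_u^{N_u}$. Let $n_u$ be the sum of the exponents of the immediate subcells of $u$, with $n_u=0$ at level $J$. The exponents that occur are exactly those with $N_u\ge n_u$ for all $u$, and the degree is $N_o$.

In analogy with the classical polynomials on the simplex (Dunkl & Xu 2001), we set
$$
\Psi_{\mathbf N}=\prod_u m_{2n_u}^{-1/2}\,X_u^{n_u}\,P_{N_u-n_u}(q^{2n_u}X_u).
$$
The monomials of $\Psi_{\mathbf N}$ have exponents between $n_u$ and $N_u$, so they are all allowed, and the leading one is $\prod_u X_u^{N_u}$. The $\Psi_{\mathbf N}$ with $N_o\le N$ therefore span the polynomials of degree at most $N$.

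They are also orthonormal. By (2), the factors with a given $n_u$ are orthonormal. If $\mathbf N\ne\mathbf N'$, a deepest cell where the two differ has $n_u=n_u'$, and its two factors are orthogonal.

By (2) and (3), the factor with indices $(n,N)$ has squared mean
$$
q^{n^2}q^{N-n}\frac{(q^n;q)^2_{N-n}}{(q)_{N-n}}.
$$
This equals $T_{nN}$ for $n\ge1$. For $n=0$ it vanishes unless $N=0$.

The score function is $\sum_us(X_u)$. Suppose that $\mathbf N$ is non-zero at some cell other than $u$ and its ancestors. A deepest such cell contributes a factor of zero mean to $\langle s(X_u)\Psi_{\mathbf N}\rangle$. This average also vanishes if $N_u=0$, because $\langle s\rangle=0$. In the remaining cases its square is $s_{N_u}^2$ times one element of $T$ for each ancestor. Different cells $u$ thus involve different $\Psi_{\mathbf N}$, and summing the squares gives (5). ∎

### 2.3 Saturation, and the share of each order

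The matrix $T$ is diagonalised by the identity behind the Bailey chain (Bressoud 1983; Andrews 1984). For all integers $m$ and $N\ge0$,
$$
\sum_{n=0}^N\frac{q^{n^2}}{(q)_{N-n}(q)_{n-m}(q)_{n+m}}=\frac{q^{m^2}}{(q)_{N-m}(q)_{N+m}}. \tag{6}
$$
For $m\ge1$, the row vector $\phi^{(m)}_n=h_n/[(q)_{n-m}(q)_{n+m}]$ therefore obeys $\phi^{(m)}T=q^{m^2}\phi^{(m)}$. Its partial sums are
$$
\sum_{n=1}^N\phi_n^{(m)}=\frac{q^m}{(1-q^m)^2}\,\frac{(q)_N^2}{(q)_{N-m}(q)_{N+m}}. \tag{7}
$$
This follows by induction from $(1-q^N)^2-(1-q^{N-m})(1-q^{N+m})=q^{N-m}(1-q^m)^2$.

**Theorem 2.** *In the case $a=\sigma$,*
$$
f_2=\frac{4q^4}{(q)_2}\sum_{k=0}^{J-1}(bq^4)^k,\qquad f_2\le f\le Cf_2,
$$
*where $C$ depends only on $q$. Hence $f$ stays bounded as $J\to\infty$ if and only if $bq^4<1$, that is, $\gamma>D/4$. If $bq^4\ge1$, then for each $N\ge2$,*
$$
\lim_{J\to\infty}\frac{f_N}{f}=\frac{(1-q^{N-1})(1-q^N)}{(1-q^{N+1})(1-q^{N+2})}. \tag{8}
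$$

*Proof.* Put $y_N^{(k)}=q^{-4k}\sum_n(s_n^\sigma)^2[T^k]_{nN}$, so that $f_N=\sum_{k<J}(bq^4)^k\sum_{n\le N}y_n^{(k)}$. Since $s_1^\sigma=0$, we have $y_1^{(k)}=0$ and $y_2^{(k)}=(s_2^\sigma)^2=4q^4/(q)_2$. This gives $f_2$.

By (4), $(s_n^\sigma)^2\le C\phi_n^{(2)}$ for all $n$. The elements of $T$ are non-negative, so $y_n^{(k)}\le C\phi_n^{(2)}$ for all $k$. With (7), this gives $f\le Cf_2$.

Now expand $((s_n^\sigma)^2)_{2\le n\le N}$ in the triangular basis $\phi^{(2)},\dots,\phi^{(N)}$. The eigenvalue $q^4$ dominates, so $y_N^{(k)}\to\phi_N^{(2)}(s_2^\sigma)^2/\phi_2^{(2)}$ as $k\to\infty$. By dominated convergence we may sum this limit over $N$. When $bq^4\ge1$, any fixed set of values of $k$ carries a vanishing share of the weights $(bq^4)^k$. Equation (8) then follows from (7). ∎

In the unsaturated regime, $f/f_2$ thus tends to $(1+q^2)(1+q+q^2)$, which is less than 6. All higher orders together improve the error bar by less than a factor $\sqrt6$. For shallow slopes, $q\to1$, the share (8) becomes $N(N-1)/[(N+1)(N+2)]$. The orders up to two, three and four then hold $1/6$, $3/10$ and $2/5$ of the information in the hierarchy.

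### 2.4 A closed form and integer partitions

In the case $a=\mu$ the sum over orders can be done explicitly. The $q$-binomial theorem gives
$$
\sum_{|m|\le n}\frac{(-1)^mq^{m(m-1)/2}}{(q)_{n-m}(q)_{n+m}}=\delta_{n0}.
$$
By (6), the same sum with an extra factor $q^{m^2}$ equals $1/(q)_n$. Subtracting the two, we find for $n\ge1$
$$
(s_n^\mu)^2=\sum_{m\ge1}(-1)^{m-1}q^{m(m-1)/2}(1+q^m)(1-q^{m^2})\,\phi_n^{(m)}.
$$
By (5) and (7), each cell at level $j$ therefore contributes to $f$ the amount
$$
\sum_{m\ge1}(-1)^{m-1}\frac{q^{m(m+1)/2}(1+q^m)}{(1-q^m)^2}\left(q^{(j-1)m^2}-q^{jm^2}\right). \tag{9}
$$

Such series are known in the theory of partitions (Garvan 1994; Dixit & Yee 2013). The link is already visible for one variable. By (4),
$$
\frac{(s_n^\mu)^2}{(q)_\infty}=\frac{q^n}{(1-q^n)^2\,(q^{n+1};q)_\infty},
$$
and the right hand side counts the smallest parts of the partitions whose smallest part is $n$. The series of C11 is thus
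$$
\sum_{n\ge1}(s_n^\mu)^2=(q)_\infty\sum_{n\ge1}\mathrm{spt}(n)\,q^n,
$$
where spt is the smallest parts function of Andrews (2008).

## 3. Homogeneous fields

### 3.1 The threshold

Let $D\le3$ and $R=2^{-J}\le1/16$. The data are the values of a homogeneous lognormal field of unit mean on the grid $\Lambda=R\mathbb Z^D\cap[0,1)^D$. The correlation function $\xi_{\ln\rho}=\ln(1+\xi)$ and its spectrum $P(k)$ may depend on $R$. From now on, constants never depend on $R$.

Let $a_D=(2\pi)^D/|S^{D-1}|$, so that $|k|^DP/a_D$ is the variance per logarithmic interval. For some $\gamma>0$, we assume the following.

**(A)** $P(k)\ge c(1+|k|)^{-D}$ for $|k|\le2\pi/R$. For each $\gamma'<\gamma$ there is $k_0\ge1$ such that $P(k)\ge\gamma'a_D|k|^{-D}$ in the band $k_0\le|k|\le1/(k_0R)$.

**(B)** The function $\theta=\partial_\alpha\xi_{\ln\rho}$ is smooth. For $|x|\le4$ and derivatives of order $|\beta|\le2D$,
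$$
|\partial^\beta\theta(x)|\le C(|x|+R)^{-|\beta|}\ln\frac{e^3}{|x|+R}.
$$

Both conditions hold, with $\alpha=\gamma$, for the isotropic model
$$
1+\xi(x)=\left(\frac{|x|^2+1}{|x|^2+R^2}\right)^{\gamma/2}, \tag{10}
$$
as we check in appendix C.

**Theorem 3.** *(i) Under (A) and (B), for every $\varepsilon>0$ there is a constant $C$ such that*
$$
f\le C\times\begin{cases}R^{4\gamma-D-\varepsilon},&\gamma\le D/4,\\ 1,&D/4<\gamma\le D,\\ R^{\gamma-D-\varepsilon},&\gamma>D.\end{cases}
$$
*(ii) For the model (10) with $\alpha=\gamma$, we have $F=R^{-D}/(2\gamma^2)+O(\ln^2R)$, and there is $c>0$ such that*
$$
f\ge f_2\ge c\times\begin{cases}R^{4\gamma-D},&\gamma<D/4,\\ \ln(1/R),&\gamma=D/4,\\ 1,&D/4<\gamma<D.\end{cases}
$$

The idea behind (i) is as follows. A monomial responds to the correlations on scale $r$ only if two of its points lie within a distance of order $r$. It then contains the square of all the larger scale fluctuations, which multiplies its relative variance by about $r^{-4\gamma}$. We have to show that no combination of monomials escapes this cost.

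### 3.2 The information as a norm

We label the monomial $\rho(x_1)\cdots\rho(x_N)$ by the configuration $\mathbf x=(x_1,\dots,x_N)$, in which points may repeat. We write $u[\mathbf x]=\sum_iu(x_i)$. For a stationary covariance $\Xi$ and a function $G$ on configurations, define
$$
Q_\Xi(\mathbf x,\mathbf y)=\exp\sum_{i,j}\Xi(x_i-y_j),\qquad
\|G\|_\Xi^2=\sup_c\frac{|\sum c_{\mathbf x}G(\mathbf x)|^2}{\sum\bar c_{\mathbf x}c_{\mathbf y}Q_\Xi(\mathbf x,\mathbf y)},
$$
where $c$ has finite support. This is the norm of the Hilbert space with reproducing kernel $Q_\Xi$ (Aronszajn 1950).

The monomial $\mathbf x$ has mean $\exp\sum_{i<j}\xi_{\ln\rho}(x_i-x_j)$. Dividing each monomial by its mean in (1), we see that $f$ is the squared norm of
$$
g(\mathbf x)=\sum_{i<j}\theta(x_i-x_j),
$$
for $\Xi=\xi_{\ln\rho}$ and with configurations restricted to $\Lambda$. This is the all-order form of the expression with the matrix $Q$ in C11.

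For $\Xi$ with positive spectrum $P_\Xi$, put $|u|_\Xi^2=\int|\hat u|^2P_\Xi^{-1}\,d^Dk/(2\pi)^D$. We use the same notation for the tensor product norm of a function $\Gamma(x,y)$. Four standard rules will be needed.

**(N1)** Adding a covariance to $\Xi$ does not increase $\|G\|_\Xi$. Likewise, if $\xi_{\ln\rho}-\Xi$ is positive semidefinite on $\Lambda$ and $G=g$ on configurations in $\Lambda$, then $f\le\|G\|_\Xi^2$.

**(N2)** $\|GG'\|_{\Xi+\Xi'}\le\|G\|_\Xi\|G'\|_{\Xi'}$.

**(N3)** The function $e^{u[\mathbf x]}$ has squared norm at most $\exp|u|_\Xi^2$, and it depends continuously on $u$.

**(N4)** Let $G_z(\mathbf x)=u_z[\mathbf x]+\sum_{i,j}\Gamma_z(x_i,x_j)$, where the $u_z$ are mutually orthogonal and so are the $\Gamma_z$. Then
$$
\Big\|\sum_zG_zG_z'\Big\|^2_{\Xi+\Xi'}\le\sum_z\left(|u_z|_\Xi^2+2|\Gamma_z|_\Xi^2\right)\|G'_z\|^2_{\Xi'}.
$$

Rule (N1) follows from Schur's product theorem. For the others, let $\mathcal E(u)=\bigoplus_n u^{\otimes n}/\sqrt{n!}$ and $\mathcal E_{\mathbf x}=\mathcal E(\sum_i\Xi(\cdot-x_i))$. Then $Q_\Xi(\mathbf x,\mathbf y)=\langle\mathcal E_{\mathbf x},\mathcal E_{\mathbf y}\rangle$, and $\|G\|_\Xi$ is the least norm of a vector $\tilde G$ with $G(\mathbf x)=\langle\mathcal E_{\mathbf x},\tilde G\rangle$. The function in (N3) is represented by $\mathcal E(u)$, and $G_z$ by $(0,u_z,\sqrt2\,\Gamma_z,0,\dots)$. Products are represented by tensor products, since $Q_{\Xi+\Xi'}=Q_\Xi Q_{\Xi'}$.

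### 3.3 The cost of a close pair

Let $\Xi_r$ have spectrum $r^D(1+r^2|k|^2)^{-D}$. Then $\Xi_r(x)=\Xi_1(x/r)$ and
$$
|u|^2_{\Xi_r}=r^{-D}\int\bar u\,(1-r^2\nabla^2)^Du.
$$
Functions with disjoint supports are thus orthogonal. Let $\Xi_*$, with spectrum $P_*$, be the sum of the $\Xi_r$ over the dyadic scales $r=1,\frac12,\dots,R$.

Fix $0<\gamma'<\gamma''<\gamma$, and take the band given by (A) for $\gamma''$. Let $\Xi_B$ have spectrum $\gamma'a_D|k|^{-D}$ in this band and zero elsewhere. For a small enough $\eta>0$, independent of $R$,
$$
\xi_{\ln\rho}-\Xi_B-5\eta\,\Xi_*\quad\text{is positive semidefinite on }\Lambda. \tag{11}
$$
To see this, we compare the aliased spectra on $[-\pi/R,\pi/R]^D$. Geometric sums give $P_*(k)\le C(1+|k|)^{-D}$ and $P_*(k)\le2R^{-D}|k|^{-2D}$. Hence $\sum_{n\in\mathbb Z^D}P_*(k+2\pi n/R)\le C(1+|k|)^{-D}$ on this cube. The band lies inside the cube, and aliasing only increases $P$. Condition (A) then gives (11).

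The key step, derived in appendix B, is the following.

**Lemma 1.** *Let $m\ge1$ be an integer and $\delta>0$. For every point $z$ and every $r\in[R,4]$ there is a function $W_{z,r}$, equal to 1 on all configurations with at least $m$ points within distance $r$ of $z$, such that*
$$
\|W_{z,r}\|^2_{\Xi_B+3\eta\Xi_*}\le Cr^{m^2\gamma'-\delta}.
$$
*The constant does not depend on $z$, $r$ or $R$.*

The exponent $m^2$ is the counterpart of the eigenvalue $q^{m^2}$ of the cascade.

### 3.4 Bound on the entire hierarchy

We now prove Theorem 3(i). Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to 1 for $|x|\le1$ and to 0 for $|x|\ge2$. Put
$$
\theta_R=\theta\,\chi(x/2R),\qquad \theta_r=\theta\,[\chi(x/2r)-\chi(x/r)]\quad\text{for dyadic }R<r\le1.
$$
Then $\sum_r\theta_r=\theta$ for $|x|\le2$, which covers all separations in the box. Each $\theta_r$ is supported in $|x|\le4r$, and (B) gives $|\partial^\beta\theta_r|\le Cr^{-|\beta|}\ln(e/r)$ for $|\beta|\le2D$.

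Let $\varpi$ be a smooth function supported in $|x|\le2$ whose integer translates sum to 1. For $z\in r\mathbb Z^D$, set
$$
\Gamma_{r,z}(x,y)=\theta_r(x-y)\,\varpi\!\left(\frac{x+y-2z}{2r}\right),\qquad g_{r,z}(\mathbf x)=\sum_{i<j}\Gamma_{r,z}(x_i,x_j).
$$
On configurations in $\Lambda$ we have $g=\sum_{r,z}g_{r,z}$, with $O(r^{-D})$ centres at scale $r$.

The function $g_{r,z}$ vanishes unless two points lie within $4r$ of $z$. Hence $g_{r,z}=g_{r,z}W_{z,4r}$, with $m=2$ in Lemma 1. Moreover $g_{r,z}$ has the form required in (N4), with quadratic part $\frac12\Gamma_{r,z}$ and linear part $-\frac12\Gamma_{r,z}(x,x)$. Both parts have norm at most $C\ln(e/r)$ for $\eta\Xi_r$.

The centres split into a bounded number of classes, within each of which the supports are disjoint. Applying (N4) to each class, and then (N1), we get
$$
\Big\|\sum_zg_{r,z}\Big\|^2_{\Xi_B+5\eta\Xi_*}\le Cr^{-D}\ln^2(e/r)\,r^{4\gamma'-\delta}.
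$$
We choose $\gamma'$ and $\delta$ such that $4\gamma'-\delta>4\gamma-\varepsilon$. By (11), (N1) and the triangle inequality,
$$
\sqrt f\le C\sum_{r\ \text{dyadic},\ R\le r\le1}r^{(4\gamma-D-\varepsilon)/2}.
$$
This gives the first case. For $\gamma>D/4$ we take $\varepsilon<4\gamma-D$, and the series is bounded, which gives the second.

For the third case, we write on configurations in $\Lambda$
$$
g=\tfrac12\sum_{z\in\Lambda}\nu_z\,\Theta_z\,W_{z,R},
$$
now with $m=1$, where
$$
\nu_z=\sum_i\chi\!\left(\frac{4(x_i-z)}{R}\right),\qquad \Theta_z=\sum_i\sum_r\theta_r(x_i-z)-\theta(0).
$$
Here $\nu_z$ counts the points at $z$. The functions $\chi(4(\cdot-z)/R)$ are orthogonal and of bounded norm for $\eta\Xi_R$. The triangle inequality over scales gives $\|\Theta_z\|_{\eta\Xi_*}\le C\ln^2R$. By (N2), (N4) and (11), $f\le CR^{-D}R^{\gamma'-\delta}\ln^4R$. The same choice of $\gamma'$ and $\delta$ completes the proof of (i). ∎

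### 3.5 Extraction of two-point correlations

We turn to Theorem 3(ii), and write $w=1+\xi$ for the model (10). Here $\xi_{\ln\rho}=\gamma\theta$ and $\theta(0)=\ln(1/R)$. The Gaussian formula for the Fisher information gives
$$
F=\frac{R^{-D}}{2\gamma^2}+\frac{\ln^2R}{4}\sum_{x,y\in\Lambda}[\xi_{\ln\rho}^{-1}]_{xy}.
$$
By (11), the last sum is at most $|\chi(\cdot/2)|^2_{\eta\Xi_1}$, which is a constant.

For $\gamma<D$, take $S=R^{2D}\sum\rho(x)\rho(y)$, with $x$ running over the grid points of $[0,\frac14)^D$ and $y$ over those of $[\frac12,\frac34)^D$. Then $\partial_\gamma\langle S\rangle=R^{2D}\sum w(x-y)\theta(x-y)\ge c$. The correlations between the two cubes are bounded, so
$$
\langle S^2\rangle\le C\Big(R^D\sum_{z\in R\mathbb Z^D,\,|z|\le1}w(z)\Big)^2\le C.
$$
Thus $f_2\ge c$.

For $\gamma\le D/4$ we use differences that cancel the large scale fluctuations. Let $e$ be a unit vector along an axis, and let $r$ run over those values $R,100R,100^2R,\dots$ that are at most $1/16$. Set
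$$
Y_u=R^D\sum_{x\in\Lambda\cap[\frac14,\frac34)^D}\frac{\rho(x-u)\rho(x+u)}{w(2u)},\qquad S_r=Y_{re}-Y_{2re}.
$$
With the denominators held fixed,
$$
\partial_\gamma\langle S_r\rangle=2^{-D}[\theta(2re)-\theta(4re)]\ge2^{-D-1}\ln(16/5).
$$
In appendix C we show that, for $r'\le r$,
$$
|\langle S_rS_{r'}\rangle|\le Cr^{D-4\gamma}(r'/r)^{D/4}. \tag{12}
$$
For $\gamma<D/4$, the statistic $S_R$ then gives $f_2\ge cR^{4\gamma-D}$. For $\gamma=D/4$, we take $S=\sum_rS_r$. Both $\partial_\gamma\langle S\rangle$ and the bound on $\langle S^2\rangle$ are of order $\ln(1/R)$, so $f_2\ge c\ln(1/R)$. ∎

## 4. Summary and conclusion

For the cascade and for the isotropic model (10), the information in the whole hierarchy stays bounded with resolution exactly when $\gamma>D/4$. In the isotropic model with $\gamma<D$, the efficiency is
$$
\frac fF=\sigma_\delta^{-\min(8,\,2D/\gamma)+o(1)}.
$$
The one-point law $\sigma_\delta^{-8}$ of C11 therefore survives strong correlations up to the threshold, and gives way to a plateau beyond it. Throughout this range the two-point function already attains the exponent of the entire hierarchy. The slope $\gamma\simeq1.8$ of galaxy clustering (Peebles 1980) lies well inside the plateau, $3/4<\gamma<3$.

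These bounds concern polynomial statistics only. Ratios of sample moments can be consistent estimators in part of the range where $f$ is bounded (Ossiander & Waymire 2000), and the logarithm of the field keeps all of $F$. Condition (A) also excludes periodic boxes in which the zero mode of $\ln\rho$ is removed. There the product of all densities is constant, so that each $1/\rho(x)$ is itself a monomial.

For homogeneous fields, our method does not give the height of the plateau, and it leaves a factor $R^{-\varepsilon}$ between the bounds for $\gamma\le D/4$. We have not determined whether $f$ tends to zero at $\gamma=D$, nor the exact rate of decay for $\gamma>D$.

## Appendix A. Counting functions of finite norm

Let $\psi$ be smooth and radial with values in $[-1,1]$, equal to 1 for $|x|\le1$ and to $-1$ for $|x|\ge2$. In appendices A and B we take
$$
\chi=\tfrac12(1+\psi^p),\qquad p=4D+1.
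$$
Define $\pi_n$ by
$$
\prod_i\,[1-\chi(x_i)+\zeta\chi(x_i)]=\sum_{n\ge0}\pi_n(\mathbf x)\,\zeta^n.
$$
Thus $\pi_n$ is the probability that $n$ points remain when each is kept with probability $\chi(x_i)$. Let $\mathcal N(r)$ be the number of points with $|x_i|\le r$. If $\pi_n\ne0$, then $\mathcal N(1)\le n\le\mathcal N(2)$.

**Lemma 2.** *For any $\eta>0$, each $\pi_n$ has finite norm for $\eta\Xi_1$. There are functions $U_M$, equal to 1 whenever $\mathcal N(1)\ge M$, with $\|U_M\|_{\eta\Xi_1}\to0$ as $M\to\infty$.*

*Proof.* Let $\zeta=e^{it}$ with $|t|<\pi$, and put $\tau=\cos(t/2)=|1+\zeta|/2$. Then
$$
y_\zeta:=1-\chi+\zeta\chi=e^{it/2}\left(\cos\tfrac t2+i\psi^p\sin\tfrac t2\right),\qquad |y_\zeta|\ge\max(\tau,|\psi|^p).
$$
The bracket has positive real part, so $y_\zeta$ has a smooth logarithm $u_\zeta$ that vanishes for $|x|\ge2$.

For $1\le|\beta|\le D$ we have $|\partial^\beta y_\zeta|\le C|\psi|^{p-|\beta|}\le C|y_\zeta|^{1-|\beta|/p}$. By the chain rule, $|\partial^\beta u_\zeta|\le C\tau^{-|\beta|/p}$. Also $|u_\zeta|\le\pi+\ln(1/\tau)$. Since $2D/p<1/2$, there is a constant $A$ with
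$$
|u_\zeta|^2_{\eta\Xi_1}\le A\tau^{-1/2}.
$$

We absorb this growth with an outer function, the classical device in Szegő's (1939) extremal problem:
$$
\omega(\zeta)=\exp\left(A-A\sqrt{2/(1+\zeta)}\right)=\sum_{n\ge0}\omega_n\zeta^n.
$$
This function is bounded and analytic in the unit disc, with $\omega_0\ne0$ and $\omega(1)=1$. On the circle, $|\omega|\le\exp(A-A\tau^{-1/2}/\sqrt2)$.

Put $\Phi_\zeta(\mathbf x)=\omega(\zeta)\prod_iy_\zeta(x_i)$. By (N3), its norm is at most $|\omega|\exp(A\tau^{-1/2}/2)$, which tends to zero as $\zeta\to-1$. Hence $\zeta\mapsto\Phi_\zeta$ is continuous in norm on the whole circle, and $\Phi_1=1$.

Its Fourier coefficients $\hat\Phi_n$ therefore have finite norm. Evaluating them on a configuration shows that they vanish for $n<0$, and that
$$
\hat\Phi_n=\sum_{k=0}^n\omega_{n-k}\pi_k\qquad(n\ge0).
$$
Since $\omega_0\ne0$, each $\pi_n$ has finite norm by induction. By Fejér's theorem,
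$$
U_M=1-\sum_{n<M}(1-n/M)\,\hat\Phi_n
$$
tends to zero in norm. If $\mathcal N(1)\ge M$, all $\pi_k$ with $k<M$ vanish, so $U_M=1$. ∎

## Appendix B. Derivation of Lemma 1

We first count the points in nested balls, and then cancel their known contribution. A similar order of operations appears in the nulling receivers of quantum detection theory (Kennedy 1973).

By translation we may take $z=0$. We choose $M>m$ such that $\|U_M\|^2_{\eta\Xi_1}\le2^{-m^2\gamma'}$, and then $K>M$ such that $m^2\gamma'M/K\le\delta/2$. Constants may depend on $M$ and $K$.

Let $l=\lfloor K^{-1}\log_2(1/r)\rfloor$. If $l<3$, we take $W=1$. Otherwise we put $r_j=2^{-jl}$ for $0\le j\le K$, so that $r\le r_K\le2^Kr$.

**Counting.** Define $\pi_{j,n}(\mathbf x)=\pi_n(\mathbf x/r_j)$ for $n<M$, and $\pi_{j,M}=1-\sum_{n<M}\pi_{j,n}$. By Lemma 2 and scaling, their norms for $\eta\Xi_{r_j}$ are bounded. If $\pi_{j,n}\ne0$, then
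$$
\min(\mathcal N(r_j),M)\le n\le\mathcal N(2r_j). \tag{13}
$$
We expand $1=\prod_j\sum_n\pi_{j,n}$. Since $2r_{j+1}\le r_j$, equation (13) shows that on configurations with $\mathcal N(r)\ge m$,
$$
1=\sum_{M\ge n_0\ge\dots\ge n_K\ge m}\ \prod_{j=0}^K\pi_{j,n_j}. \tag{14}
$$
We obtain $W$ by multiplying each term of (14) by factors that equal 1 wherever that term is non-zero.

Fix a term. For $0\le j<K$, call the shell $j$ *crowded* if $n_{j+1}=M$, and *empty* if $n_j=n_{j+1}<M$. In any other shell the sequence drops, so at most $M$ shells are of neither kind.

**Crowded shells.** Here (13) gives $\mathcal N(2r_{j+1})\ge M$. We insert $U_M(\mathbf x/s)$ for each of the $l$ dyadic scales $s\in[2r_{j+1},r_j]$. Each factor has squared norm at most $2^{-m^2\gamma'}$ for $\eta\Xi_s$, and no scale is used twice.

**Empty shells.** Here (13) gives $\mathcal N(2r_{j+1})=\mathcal N(r_j)=n_j$. Let $E$ be the union of the intervals $[2r_{j+1},r_j/2]$ over the empty shells. Each interval has logarithmic length $\lambda=(l-2)\ln2$, and we call their total length $L$. Set
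$$
v(x)=\int_E\chi(x/s)\,\frac{ds}s.
$$
Wherever the term is non-zero, $v[\mathbf x]=\lambda\sum_{j\ \rm empty}n_j$, and this number is at least $mL$. We insert the factor
$$
\exp\Big(m\gamma'\Big(v[\mathbf x]-\lambda\sum_{j\ \rm empty}n_j\Big)\Big). \tag{15}
$$

We claim that
$$
|v|^2_{\Xi_B+\eta\Xi_*}\le L/\gamma'+C(1+\sqrt L). \tag{16}
$$
We have $\hat v(k)=\int_Es^D\hat\chi(s|k|)\,ds/s$. Since $E\subset[R,1]$ and $\hat\chi$ decays rapidly, $|\hat v|\le CP_*$. The wave numbers outside the band therefore contribute at most $C\int P_*$, taken over $|k|<k_0$ and $|k|>1/(k_0R)$. The first integral is bounded because $P_*\le2$. The second is at most $C\sum_s(k_0R/s)^D\le C$, the sum being over dyadic $s\in[R,1]$.

Inside the band, we write $\hat v=a_D|k|^{-D}\varphi(|k|)$, where
$$
\varphi(k)=\int_0^\infty 1_E(t/k)\,\kappa(t)\,\frac{dt}t,\qquad \kappa(t)=\frac{t^D\hat\chi(t)}{a_D}.
$$
Fourier inversion gives $\int\kappa\,dt/t=\chi(0)=1$. The band contributes at most $\gamma'^{-1}\int\varphi^2\,dk/k$. As $E$ consists of at most $K$ intervals, the distance in $L^2(dk/k)$ between $\varphi$ and $1_E(1/k)$ is at most
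$$
\int_0^\infty|\kappa(t)|\sqrt{2K|\ln t|}\,\frac{dt}t\le C.
$$
This proves (16). By (N3), the factor (15) thus has squared norm at most $\exp(-m^2\gamma'L+C+C\sqrt L)$.

**Conclusion.** We apply (N2), using one copy of $\eta\Xi_*$ for the $\pi_{j,n_j}$, a second for the $U_M$, and $\Xi_B+\eta\Xi_*$ for (15). At least $K-M$ shells are crowded or empty, and each of them gains a factor $2^{-m^2\gamma'(l-2)}$ or better. The number of terms in (14) is bounded. Therefore
$$
\|W\|^2_{\Xi_B+3\eta\Xi_*}\le C\,2^{-m^2\gamma'l(K-M)}e^{C\sqrt l}\le Cr^{m^2\gamma'(1-M/K)}e^{C\sqrt{\ln(1/r)}}\le Cr^{m^2\gamma'-\delta}.
$$
∎

## Appendix C. The power-law model

**Conditions (A) and (B).** Condition (B) follows by differentiating $\theta=\frac12\ln[(|x|^2+1)/(|x|^2+R^2)]$. Frullani's integral writes $\theta$ as a positive mixture of Gaussians, which gives
$$
P(k)=\frac\gamma2\int_0^\infty\left(\frac\pi t\right)^{D/2}e^{-|k|^2/4t}\left(e^{-tR^2}-e^{-t}\right)\frac{dt}t.
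$$
Keeping only $1+|k|^2\le t\le2(1+|k|^2)$ gives the first part of (A). After the substitution $t=|k|^2t'$, dominated convergence shows that
$$
|k|^DP(k)\to\tfrac\gamma2(4\pi)^{D/2}\,\Gamma(D/2)=\gamma a_D
$$
as $|k|\to\infty$ and $R|k|\to0$. This gives the second part.

**Derivation of (12).** We have $\gamma\le D/4$, and $|\partial^\beta w(x)|\le C(|x|+R)^{-\gamma-|\beta|}$ for $|x|\le4$. The four-point function of the field is the product of $w$ over the six pairs, so
$$
\langle Y_uY_{u'}\rangle=R^{2D}\sum_{x,x'}V(x-x'),\qquad V(z)=\prod_{\pm,\pm}w(z\pm u\pm u').
$$
Let $\Delta$ be the difference between $u=re$ and $u=2re$, and $\Delta'$ the same for $u'$ and $r'$. It is enough to bound $R^D\sum|\Delta\Delta'V(z)|$ over the grid vectors with $|z|\le1$.

The function $V$ is even in $u$ and in $u'$. Hence $\Delta$ is bounded by $Cr^2$ times a second derivative in $u$, and likewise for $\Delta'$. For $|z|\ge10r$ this gives $|\Delta\Delta'V|\le Cr^2r'^2|z|^{-4\gamma-4}$. Since $D<4$, these terms contribute at most $Cr^{D-4\gamma}(r'/r)^2$.

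Now let $|z|<10r$, and suppose first that $r'=r$. At most two of the four centres $\pm u\pm u'$ coincide, and distinct centres are at least $2r$ apart. Thus $V\le Cr^{-2\gamma}(|y|+R)^{-2\gamma}$, where $|y|$ is the distance from $z$ to the nearest centre. Since $2\gamma<D$, the contribution is at most $Cr^{D-4\gamma}$.

Suppose finally that $r'\le r/100$. We treat the two values of $u$ separately, and let $y$ be the shorter of $z\pm u$. The longer one has length at least $r$, and $|y|\le12r$.

Where $|y|\ge10r'$,
$$
|\Delta'V|\le Cr^{-2\gamma}|y|^{-2\gamma}(r'/|y|)^2\le Cr^{-2\gamma}|y|^{-2\gamma}(r'/|y|)^{D/4}.
$$
Since $2\gamma+D/4<D$, these terms contribute at most $Cr^{D-4\gamma}(r'/r)^{D/4}$.

Where $|y|<10r'$, we use $V\le Cr^{-2\gamma}[w(y+u')^2+w(y-u')^2]$. These terms contribute at most $Cr^{-2\gamma}r'^{\,D-2\gamma}$, which obeys the same bound. ∎
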